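\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\tp}{^\top}

\begin{document}

\title{An Anchored Relaxation Method with a Sharp Optimality Gap for Nonsmooth Binary Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $\min_{x\in\{-1,1\}^n}f(Ax-b)$ for an $L_f$-Lipschitz loss $f$. The difference-of-convex relaxation algorithm (DCRA) of Xiao, Qian and Pan returns an approximately binary point, with a gap bound that grows like $n$ times the final penalty. We anchor its rank-one penalty at the homogenizing column and add a curvature test. The resulting deterministic method reaches an exactly binary point after at most $\operatorname{rank}(A)+1$ penalty values. For convex $f$ its gap is at most $L_f\sqrt{\Lambda(A)}+\epsilon$, where $\Lambda(A)$ is the largest sum of least eigenvalues along a chain of principal submatrices of $A\tp A$. This implies the Euclidean bounds given by the Shapley--Folkman theorem, the Gram--Schmidt walk and hereditary discrepancy, and it can be smaller than all three by an unbounded factor. Improving it by any constant factor is NP-hard. We also prove a slightly weaker bound for the anchored closed-form update alone, run with small noise for polynomially many steps. Without the anchor, neither bound holds.
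\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper concerns the problem
\begin{equation}\label{eq:ori}
\upsilon^*:=\min_{x\in\{-1,1\}^n}f(Ax-b),
\end{equation}
where $0\ne A\in\R^{r\times n}$, $b\in\R^r$, and $f:\R^r\to\R$ is Lipschitz with modulus $L_f>0$ in the Euclidean norm. A locally Lipschitz loss is covered by restricting it to the compact set $A[-1,1]^n-b$ and extending it from there. Two standard cases are the following.

\textbf{Absolute value regression.} Here $f=\|\cdot\|_1$ and $L_f=\sqrt r$. The same problem appears as the code update in supervised hashing with an $\ell_1$ loss.

\textbf{Binary least squares.} Here $f=\|\cdot\|$ and $L_f=1$. This covers symbol detection and, for $b=0$, Euclidean vector balancing.

\subsection{Related Work}
Xiao, Qian and Pan~\cite{XQP}, building on~\cite{QPB}, lift \eqref{eq:ori} to a rank-one semidefinite program, smooth the loss, and penalize the rank by a difference of convex (DC) functions. Their main guarantee~\cite[Thm.~2]{XQP} concerns a run of DCRA that stops normally at an index $\bar k$ with tolerance $\varepsilon$. Its output satisfies $\|x\circ x-e\|\le\varepsilon$. If an earlier iterate, of index $k^*$ and rank $r^*$, has smoothed loss at most $\upsilon^*$, the theorem bounds the gap in the smoothed loss by
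\begin{equation}\label{eq:old}
\rho_{\bar k}\,n+\rho_{k^*}\Big(1-\frac{n+1}{r^*}\Big)+(L_{\hat f}-\rho_{\bar k})\varepsilon .
\end{equation}
Here $\rho_k$ are the penalties and $L_{\hat f}$ is a Lipschitz modulus of the lifted loss. Normal stopping is proved when a leading eigenvector has no zero entry and the penalty is at least of order $n/\varepsilon$.

Exact penalties for binary variables go back to Raghavachari~\cite{Rag}. Later work gives explicit thresholds and convergent, sometimes finite, algorithms~\cite{YG,ZLZL,LZ}. To our knowledge, it gives no bound on the objective at the computed point comparable to those known for rounding.

Rounding methods take $y\in[-1,1]^n$ and find a binary $x$ with $\|A(x-y)\|^2$ small. Write $q=\operatorname{rank}A$. The best general guarantees we know for this quantity are:
\begin{enumerate}
\item[(a)] the sum of the $q$ largest squared column norms of $A$, from the Shapley--Folkman theorem~\cite{Starr,Cassels} (see also~\cite{DX});
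\item[(b)] $O(\log n)\operatorname{herdisc}(A)^2$, due to Larsen~\cite{Larsen}, where $\operatorname{herdisc}(A):=\max_F\min_{s\in\{-1,1\}^F}\|A_Fs\|$ and $A_F$ ranges over the column submatrices;
\item[(c)] $\|B\|_F^2$ in expectation, for any factorization $A=BC$ in which the columns of $C$ have norm at most one, from the Gram--Schmidt walk~\cite{BDGL,HSSZ}.
\end{enumerate}
Larsen's algorithm is the closest to our deterministic method. It moves the fractional coordinates orthogonally to the leading eigenvectors of their Gram matrix. For particular losses such as $\|\cdot\|_\infty$, the recent solution of the Koml\'os problem~\cite{GFL} and comparisons in convex order~\cite{vH,Ercan} can do much better than any bound expressed through $L_f$. We do not improve on them for those losses.

\subsection{Contributions}
First, we strengthen the feasibility, termination and gap guarantees of~\cite{XQP}. Our variant of DCRA stops from every starting point, uses at most $q+1$ penalty values, and returns an exactly binary point. For convex $f$, the conditional bound \eqref{eq:old} becomes
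\[
f(Ax-b)-\upsilon^*\le L_f\sqrt{\Lambda(A)}+\epsilon ,
\]
with $\Lambda(A)$ defined in \eqref{eq:Lambda}. This bound concerns the original loss and contains no penalty parameter. Some change of algorithm is necessary: DCRA itself can have gap $n/2$ on an instance where $L_f\sqrt{\Lambda(A)}=1$.

Second, we show that $\Lambda(A)$ improves on (a), (b) and (c) simultaneously, and that the bound is sharp in two senses. For every $A$, it is the least bound that is monotone in the least eigenvalues of the principal submatrices of $A\tp A$. Its constant cannot be lowered in polynomial time unless $\mathrm P=\mathrm{NP}$.

Third, we prove that the closed-form DC update does the rounding by itself once it is anchored and slightly perturbed. With no eigenvector computation and no fixing of variables, it attains a bound that still implies (a) and (b).

\subsection{Organization}
Section~\ref{sec:pre} introduces $\Lambda(A)$. Section~\ref{sec:ref} explains the need for the anchor, and Section~\ref{sec:alg} gives the algorithms. The results are stated in Section~\ref{sec:conv} and illustrated in Section~\ref{sec:ex}. Section~\ref{sec:conc} discusses their limits. Proofs are in the appendices.

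\section{Preliminaries}\label{sec:pre}
\IEEEPARstart{W}{e} write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The all-ones vector is $e$, the coordinate vectors are $e_j$, and $[n]=\{1,\dots,n\}$. The columns of $A$ are $A_j$, and $\alpha:=\max_j\|A_j\|$. Put
\[
\cB:=[-1,1]^n,\qquad \upsilon_{\cB}:=\min_{x\in\cB}f(Ax-b)\le\upsilon^*,\qquad F(x):=\{j:|x_j|<1\}.
\]

\begin{definition}
For $F\subseteq[n]$, let $\lambda(F)=\lambda_A(F)$ be the least eigenvalue of $A_F\tp A_F$, with $\lambda(\emptyset):=+\infty$. Define
\begin{equation}\label{eq:Lambda}
\Lambda(A):=\max_{\substack{J_1\subset\dots\subset J_n\subseteq[n]\\ |J_i|=i}}\ \sum_{i=1}^n\lambda(J_i),\qquad
\beta_i:=\max_{|F|=i}\lambda(F),\qquad
\overline\Lambda(A):=\sum_{i=1}^n\beta_i .
\end{equation}
\end{definition}

The number $\lambda(F)$ is the minimum of $\|Au\|^2$ over unit vectors supported on $F$, so it does not increase when $F$ grows. Hence $\alpha^2=\beta_1\ge\beta_2\ge\cdots$ and $\beta_i=0$ for $i>q$. In particular,
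\begin{equation}\label{eq:range}
\alpha^2\le\Lambda(A)\le\overline\Lambda(A)\le q\alpha^2 .
\end{equation}

For $\delta>0$, the loss smoothed by the Moreau envelope is
\[
g(x):=\min_{z\in\R^r}\Big\{f(z)+\frac1{2\delta}\|Ax-b-z\|^2\Big\},
\]
and $\operatorname{prox}_{\delta f}(Ax-b)$ is the nonempty set of minimizers. The function $g$ is continuous. Since $L_ft-t^2/(2\delta)\le\delta L_f^2/2$ for all $t$,
\begin{equation}\label{eq:env}
g(x)\le f(Ax-b)\le g(x)+\delta L_f^2/2 .
\end{equation}
If $f$ is convex, then $g$ is convex, $\nabla g$ is $(\|A\|^2/\delta)$-Lipschitz, $|\partial_jg|\le L_f\alpha$, and $0\preceq\nabla^2g\preceq A\tp A/\delta$ almost everywhere.

\section{Reformulation}\label{sec:ref}
\IEEEPARstart{L}{et} $m\ge2$, and let $\cS$ be the set of $m\times(n+1)$ matrices with unit columns $V_0,\dots,V_n$. Put $x(V)_j:=\langle V_0,V_j\rangle$ and $\widetilde f(V):=g(x(V))$. The model of~\cite{XQP} minimizes $\widetilde f+\rho R$ over $\cS$, where
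\begin{equation}\label{eq:R}
R(V):=\|V\|_F^2-\|V\|^2=\min_{\|w\|=1}\sum_{j=0}^n\big(1-\langle w,V_j\rangle^2\big).
\end{equation}
An inner step of DCRA linearizes $\widetilde f$ and $-\|\cdot\|^2$ at $V$ and adds $\frac L2\|\cdot-V\|_F^2$, where $L$ is at least the Lipschitz modulus of $\nabla\widetilde f$. This majorant is minimized over $\cS$ by
\begin{equation}\label{eq:dcra}
V^+=\operatorname{normalize}\big(LV-\nabla\widetilde f(V)+2\rho\,ww\tp V\big).
\end{equation}
Here $w$ is a leading left singular vector of $V$, and the normalization acts on columns.

The loss measures the columns against $V_0$, whereas the penalty measures them against $w$. Thus $R(V)$ can be below one while every entry of $x(V)$ is far from $\pm1$. This can fix the signs too early.

\begin{proposition}\label{prop:fail}
Let $n$ be a multiple of $4$, and take $r=1$, $f=|\cdot|$, $A=e\tp$ and $b=n/2$. Then $\upsilon^*=0$ and $L_f\sqrt{\Lambda(A)}=1$. For all $m\ge2$ and $\delta,\rho_0>0$, there is a relatively open set $\mathcal O\subset\cS$, containing a global minimizer of $\widetilde f$, with the following property. If DCRA starts in $\mathcal O$ with any penalties $\rho_0\le\rho_1\le\cdots$, then the rank-one projection of every iterate rounds to $x=e$, whose objective value is $n/2$.
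\end{proposition}

We therefore \emph{anchor} the penalty by taking $w=V_0$ in \eqref{eq:R}. This gives the DC function
\[
\|V\|_F^2-\|V\tp V_0\|^2=P(x(V)),\qquad P(x):=n-\|x\|^2 .
\]
It majorizes $R$ and, like $R$, vanishes exactly at the rank-one points of $\cS$. Since $x(\cS)=\cB$, the anchored model is the classical concave penalty problem~\cite{Rag} for the smoothed loss:
\begin{equation}\label{eq:model}
\min_{x\in\cB}\ \Phi_\rho(x):=g(x)+\rho P(x).
\end{equation}

\section{Algorithmic Framework}\label{sec:alg}
\IEEEPARstart{G}{iven} $x\in\cB$, choose $z\in\operatorname{prox}_{\delta f}(Ax-b)$ and put
\begin{equation}\label{eq:d}
d:=\delta^{-1}A\tp(Ax-b-z)-2\rho x .
\end{equation}
Using this $z$ as a trial point in the definition of $g(x+u)$ gives
\begin{equation}\label{eq:major}
\Phi_\rho(x+u)\le\Phi_\rho(x)+\langle d,u\rangle+\frac{\|Au\|^2}{2\delta}-\rho\|u\|^2\qquad(u\in\R^n).
\end{equation}
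This does not require $f$ to be convex. On the face of $\cB$ with free coordinates $F$, the majorant stops being strictly convex when $2\delta\rho$ reaches $\lambda(F)$. We raise the penalty to exactly that value.

\begin{algorithm}[H]
\caption{Anchored DCRA for model \eqref{eq:model}}\label{alg:outer}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0\in\cB$, $\delta>0$ and $\epsilon_v\in(0,+\infty]$.
\For{$k=0,1,2,\dots$}
\State Put $F_k:=F(x^k)$. If $F_k=\emptyset$, set $\bar k:=k$ and return $\bar x:=x^k$.
\State Put $\rho_k:=\lambda(F_k)/(2\delta)$.
\State Obtain $x^{k+1}$ from Algorithm~\ref{alg:inner} with $x=x^k$ and $\rho=\rho_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Solver for the subproblem}\label{alg:inner}
\begin{algorithmic}[1]
\State \textbf{Input:} $x\in\cB$ and $\rho\ge0$. Put $L:=\|A\|^2/\delta$.
\Loop
\State Put $F:=F(x)$ and compute $d$ by \eqref{eq:d}.
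\If{$\lambda(F)\le2\delta\rho$} \Comment{curvature step}
\State Take a unit $u$ supported on $F$ with $\|Au\|^2=\lambda(F)$ and $\langle d,u\rangle\le0$.
\State Set $x\leftarrow x+tu$ for the largest $t$ such that $x+tu\in\cB$.
\Else \Comment{majorization step}
\State Let $x^+_F$ be the projection of $x_F-d_F/L$ onto $[-1,1]^F$, and let $x_j^+:=x_j$ for $j\notin F$.
\State If $\|x^+-x\|\le\epsilon_v$, return $x$. Otherwise accept the step: $x\leftarrow x^+$.
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The next method has no curvature steps and never fixes a coordinate. It applies \eqref{eq:dcra} with $m=2$ and $w=V_0$ to the columns $V_1,\dots,V_n$, and then turns each by a small random angle. For this method we assume that
\begin{equation}\label{eq:norm}
f\text{ is convex},\qquad n\ge2,\qquad L_f=\alpha=1,\qquad\delta\ge1 .
\end{equation}
The condition $L_f=\alpha=1$ is obtained by rescaling. For an accuracy $\epsilon\in(0,1]$, put
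\begin{equation}\label{eq:par}
\tau:=\epsilon/n,\qquad T:=\tau^8/n^6,\qquad N:=\lceil n\tau^{-3}T^{-2}\rceil .
\end{equation}

\begin{algorithm}[H]
\caption{Anchored closed-form iteration with noise}\label{alg:noise}
\begin{algorithmic}[1]
\State \textbf{Input:} $y\in\cB$. Fix $V_0=(1,0)\tp$.
\State For $j\in[n]$, put $V_j=(\cos\theta_j,\sin\theta_j)\tp$, with independent $\theta_j$ uniform on $\arccos y_j+[0,T]$.
\For{$l=0,\dots,N-1$}
\State Put $\rho:=l/N$, $x:=x(V)$ and $d:=\nabla g(x)-2\rho x$.
\State For $j\in[n]$, set $V_j\leftarrow\operatorname{normalize}(T^{-1}V_j-d_jV_0)$ and rotate it by an independent $\mathcal N(0,2T^2)$ angle.
\EndFor
\State \textbf{Output:} $\hat x:=\operatorname{sign}x(V)$, where $\operatorname{sign}0:=1$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}
\IEEEPARstart{W}{e} begin with Algorithms~\ref{alg:outer} and~\ref{alg:inner}. The loss may be nonconvex unless stated otherwise.

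\begin{proposition}\label{prop:descent}
In Algorithm~\ref{alg:inner}, the following hold.
\begin{enumerate}
\item[(i)] The set $F(x)$ never grows. A curvature step makes it strictly smaller and does not increase $\Phi_\rho$.
\item[(ii)] An accepted majorization step lowers $\Phi_\rho$ by at least $L\epsilon_v^2/2$.
\item[(iii)] The loop ends, and its output satisfies $\lambda(F(x))>2\delta\rho$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:complexity}
From any $x^0\in\cB$, Algorithm~\ref{alg:outer} stops with $\bar k\le q+1$, and all its penalties are at most $\alpha^2/(2\delta)$. The whole run uses at most $n$ least-eigenpair computations, at most $n$ curvature steps, and at most
\[
\frac{2\delta\,\big(g(x^0)-\min_{\cB}g\big)+\Lambda(A)}{\|A\|^2\epsilon_v^2}
\]
accepted majorization steps.
\end{theorem}

Our main result is the counterpart of~\cite[Thm.~2]{XQP}. It holds for every inner tolerance $\epsilon_v$.

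\begin{theorem}\label{thm:main}
The output $\bar x$ of Algorithm~\ref{alg:outer} lies in $\{-1,1\}^n$, and the following hold.
\begin{enumerate}
\item[(i)] For every $k^*\in\{0,\dots,\bar k\}$,
\begin{equation}\label{eq:gap}
g(\bar x)-g(x^{k^*})\le\sum_{k=k^*}^{\bar k-1}\rho_k\big(|F_k|-|F_{k+1}|\big)\le\frac{\Lambda(A)}{2\delta}.
\end{equation}
\item[(ii)] If $\delta=\sqrt{\Lambda(A)}/L_f$, then $f(A\bar x-b)\le g(x^0)+L_f\sqrt{\Lambda(A)}$.
\item[(iii)] Suppose also that $f$ is convex, and let $\epsilon>0$. Obtain $x^0$ by $\lceil\|A\|\sqrt{2n/(\delta\epsilon)}\,\rceil$ steps of FISTA~\cite{BT} on $\min_{\cB}g$, started at $0$. Then
\begin{equation}\label{eq:main}
f(A\bar x-b)-\upsilon^*\le f(A\bar x-b)-\upsilon_{\cB}\le L_f\sqrt{\Lambda(A)}+\epsilon .
\end{equation}
\end{enumerate}
\end{theorem}

The value of $\Lambda(A)$ need not be known. Multiplying $\delta$ by $t$ multiplies the term $L_f\sqrt{\Lambda(A)}$ by $(t+1/t)/2$. By \eqref{eq:range}, the best of $O(\log 2q)$ runs with successively doubled $\delta$ therefore loses a factor below $1.07$. The following variant loses nothing.

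\begin{corollary}\label{cor:round}
Let $y\in\cB$. Run Algorithm~\ref{alg:outer} from $x^0=y$ with any $\delta>0$, with $\epsilon_v=+\infty$, and with $z$ in \eqref{eq:d} held at $Ay-b$. After at most $n$ curvature steps it returns a binary $\bar x$ with $\|A(\bar x-y)\|^2\le\Lambda(A)$. Consequently,
\[
f(A\bar x-b)\le f(Ay-b)+L_f\sqrt{\Lambda(A)} .
\]
\end{corollary}

We next compare $\Lambda(A)$ with the guarantees (a)--(c), and then show that it cannot be lowered.

\begin{proposition}\label{prop:compare}
For every $A\ne0$, the following hold.
\begin{enumerate}
\item[(a)] $\overline\Lambda(A)$ is at most the sum of the $q$ largest numbers $\|A_j\|^2$.
\item[(b)] $\overline\Lambda(A)\le(1+\ln q)\operatorname{herdisc}(A)^2$.
\item[(c)] $\Lambda(A)\le\|B\|_F^2$ whenever $A=BC$ and the columns of $C$ have norm at most one.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:sharp}
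\begin{enumerate}
\item[(i)] Let $\Psi(A)$ be a nondecreasing function of the numbers $\lambda_A(F)$, $\emptyset\ne F\subseteq[n]$. Suppose that $\upsilon^*-\upsilon_{\cB}\le L_f\Psi(A)$ for every instance of \eqref{eq:ori} with $n$ variables and convex $f$. Then $\Psi(A)\ge\sqrt{\Lambda(A)}$ for every $A$.
\item[(ii)] Fix $\eta\in(0,1)$. It is NP-hard to find a binary $x$ with
\[
f(Ax-b)-\upsilon^*\le(1-\eta)L_f\sqrt{\Lambda(A)} .
\]
This holds even when $A=I$, $b=0$, and $f$ is the distance to a polytope, given as a linear image of the solution set of rational linear inequalities.
\end{enumerate}
\end{theorem}

We turn to Algorithm~\ref{alg:noise}. The usual theorems on escaping saddle points assume a Lipschitz Hessian, which a Moreau envelope need not have. We work instead with the law of the angles $\theta\in\mathbb T^n:=(\R/2\pi\mathbb Z)^n$. Densities are taken with respect to the uniform probability measure. Put
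\[
U_\rho(\theta):=\Phi_\rho(\cos\theta),\qquad \kappa(\rho):=\#\{i\in[n]:\beta_i>2\delta(\rho-\tau)\}.
\]
The next lemma shows that a law with small relative Fisher information has expected penalty at most about $\kappa(\rho)$.

\begin{lemma}\label{lem:fisher}
Assume \eqref{eq:norm} and \eqref{eq:par}, and let $\rho\in[0,1]$. For a smooth positive probability density $\mu$ on $\mathbb T^n$, put $\cI:=\E_\mu\|\nabla U_\rho+T\nabla\log\mu\|^2$. Then
\[
\E_\mu P(\cos\theta)\le\kappa(\rho)+3n\tau+\frac{n}{8\tau^3T}\,\cI .
\]
\end{lemma}

\begin{theorem}\label{thm:noise}
Assume \eqref{eq:norm} and \eqref{eq:par}. There is an absolute constant $c$ such that, for every $y\in\cB$, the output of Algorithm~\ref{alg:noise} satisfies
\[
\E\,g(\hat x)\le g(y)+\frac{\overline\Lambda(A)}{2\delta}+c\,\epsilon .
\]
In particular, if $\delta=\overline\Lambda(A)^{1/2}$ and $g(y)\le\min_{\cB}g+\epsilon$, then
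\[
\E f(A\hat x-b)-\upsilon^*\le\overline\Lambda(A)^{1/2}+(c+1)\epsilon .
\]
\end{theorem}

A related phenomenon is known for pure spherical spin glasses. There, low-temperature Langevin dynamics~\cite{Sellke} reaches the energy obtained by following extreme Hessian eigenvectors~\cite{Subag}.

\section{Examples}\label{sec:ex}
\IEEEPARstart{T}{wo} calculations show the gain over (a)--(c). Both use the fact that every factorization in (c) satisfies $\|B\|_F^2\ge\|A\|_*^2/n$, because $\|A\|_*\le\|B\|_F\|C\|_F$.

\subsection{An unbounded improvement}
Let $K$ be the $s\times s$ lower triangular matrix of ones, and let $A=K\oplus\sqrt{\ln s}\,I_s$. Among any $i\ge2$ columns of $K$, two differ in at most $s/(i-1)$ entries. Testing with their normalized difference gives $\beta_i(K)\le s/i$, which also holds for $i=1$. Moreover, $\Lambda$ is subadditive over direct sums, since $\lambda(J_i)$ is at most its value on the part of $J_i$ in the block of the newest index. Hence
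\[
\Lambda(A)\le s(1+2\ln s).
\]
In comparison, (a) is at least $s^2/2$. Bound (b) is $\Omega(s\ln^2s)$, because $\operatorname{herdisc}(A)^2\ge s\ln s$. The singular values of $K$ are $1/\big(2\sin\frac{(2i-1)\pi}{4s+2}\big)$, so $\|A\|_*=\Omega(s\ln s)$ and (c) is also $\Omega(s\ln^2s)$.

\subsection{Randomly generated problems}
Let $r=n$, and let $A$ and $b$ have independent standard normal entries, as in the square tests of~\cite{XQP}. All estimates in this subsection hold with probability tending to one.

Fix $t\in(0,1)$, $\gamma>0$ and a set $F$ of size $\lceil tn\rceil$. In terms of the singular values $\sigma_i$, put
\[
Y:=\sum_{i=1}^{|F|}\big(1-\sqrt t+\gamma-\sigma_i(A_F)/\sqrt n\big)_+ .
\]
This is a $1$-Lipschitz function of $A_F$ in the Frobenius norm, and $\E Y=\Omega(n)$ by the Marchenko--Pastur law. Gaussian concentration gives $\mathbb P(Y=0)\le e^{-\Omega(n^2)}$. A union bound over $F$ yields $\beta_{\lceil tn\rceil}\le n(1-\sqrt t+\gamma)^2$. The $\beta_i$ are nonincreasing and $\beta_1\le2n$, so finite grids in $t$ give
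\[
\overline\Lambda(A)\le n^2\int_0^1(1-\sqrt t)^2\,dt+o(n^2)=\big(\tfrac16+o(1)\big)n^2 .
\]
Here (a) is $(1+o(1))n^2$, and (c) is at least $\big((8/(3\pi))^2-o(1)\big)n^2\approx0.72\,n^2$.

For $f=\|\cdot\|_1$ and $x^0=0$, Theorem~\ref{thm:main}(ii) now guarantees $\|A\bar x-b\|_1\le0.41\,n^{3/2}$. The averages observed for DCRA in~\cite[Table~I]{XQP} at $n=1000$ and $n=2000$ are about $0.32\,n^{3/2}$.

\section{Conclusion}\label{sec:conc}
\IEEEPARstart{A}{nchoring} the rank-one penalty leads to a DC method with exact feasibility, unconditional termination and the sharp gap $L_f\sqrt{\Lambda(A)}$. Three limits remain. For a nonconvex loss, the guarantee is relative to the starting point. Algorithm~\ref{alg:outer} computes eigenpairs of submatrices of $A\tp A$, which cost more than the small singular value problems of DCRA. Algorithm~\ref{alg:noise} avoids them, but its iteration count is a polynomial of very high degree, which we have not optimized. A practical count for that iteration remains open.

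\appendices

\section{Proof of Proposition~\ref{prop:fail}}
\begin{IEEEproof}
A binary vector with $3n/4$ positive entries has value $0$, and \eqref{eq:range} gives $\Lambda(A)=1$. Let
\[
\mathcal O:=\{V\in\cS:\ \widetilde f(V)/\rho_0+R(V)<1,\ \ \langle V_i,V_j\rangle>0\text{ for all }i,j\}.
\]
This set contains the point with $V_0=e_1$ and $V_j=\frac12e_1+\frac{\sqrt3}2e_2$ for $j\ge1$, where $\widetilde f=0$ and $R\le3/4$. That point is a global minimizer, since $\widetilde f\ge0$.

On $\cS$, the majorant minimized in \eqref{eq:dcra} is a constant plus a sum of linear functions of the separate columns. Move each column to its new position along a shortest great-circle arc. Its linear function does not increase along that arc. Since the majorant is tight at $V$, this joins $V$ to $V^+$ by a path on which $\widetilde f/\rho+R$ never exceeds its value at $V$. Raising $\rho$ does not increase $\widetilde f/\rho+R$ either. All iterates therefore lie on one continuous path on which $R<1$.

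If two columns were orthogonal at some point of the path, their two terms in \eqref{eq:R} would sum to at least one for every unit $w$. That would give $R\ge1$. Hence $V\tp V$ stays entrywise positive. By the Perron--Frobenius theorem so does its best rank-one approximation, which therefore rounds to $x=e$.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:descent}}
\begin{IEEEproof}
(i) Both kinds of step change only coordinates in $F(x)$. In a curvature step, the maximality of $t$ brings one of them to $\pm1$. By \eqref{eq:major},
\[
\Phi_\rho(x+tu)-\Phi_\rho(x)\le t\langle d,u\rangle+t^2\Big(\frac{\lambda(F)}{2\delta}-\rho\Big)\le0 .
\]

(ii) For $u=x^+-x$, the variational inequality of the projection gives $\langle d,u\rangle\le-L\|u\|^2$. Also $\|Au\|^2/\delta\le L\|u\|^2$. By \eqref{eq:major}, $\Phi_\rho$ falls by at least $L\|u\|^2/2$.

(iii) The function $\Phi_\rho$ is bounded below on $\cB$, so (i) and (ii) allow only finitely many steps. The loop returns only from the branch in which $\lambda(F(x))>2\delta\rho$.
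\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:complexity}}
\begin{IEEEproof}
Since $2\delta\rho_k=\lambda(F_k)$, each call of Algorithm~\ref{alg:inner} begins with a curvature step. Proposition~\ref{prop:descent} gives $F_{k+1}\subsetneq F_k$ and $\lambda(F_{k+1})>\lambda(F_k)\ge0$. Thus the penalties increase, and they are at most $\beta_1/(2\delta)=\alpha^2/(2\delta)$. If $\bar k\ge1$, the columns of $A_{F_1}$ are independent, so $|F_1|\le q$ and $\bar k\le q+1$. The run meets at most $n$ nonempty sets $F(x)$, which bounds the numbers of eigenpairs and curvature steps.

Let $\Delta_k:=\Phi_{\rho_k}(x^k)-\Phi_{\rho_k}(x^{k+1})\ge0$, so that
\[
g(x^{k+1})-g(x^k)+\Delta_k=\rho_k\big(P(x^k)-P(x^{k+1})\big).
\]
Fix $k^*<\bar k$. We telescope as in~\cite{XQP}, but then use $P(x^k)\le|F_k|$ and $F_{\bar k}=\emptyset$:
\begin{align}
g(\bar x)-g(x^{k^*})+\sum_{k=k^*}^{\bar k-1}\Delta_k
&=\rho_{k^*}P(x^{k^*})+\sum_{k=k^*+1}^{\bar k-1}(\rho_k-\rho_{k-1})P(x^k)\notag\\
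&\le\rho_{k^*}|F_{k^*}|+\sum_{k=k^*+1}^{\bar k-1}(\rho_k-\rho_{k-1})|F_k|\notag\\
&=\sum_{k=k^*}^{\bar k-1}\rho_k\big(|F_k|-|F_{k+1}|\big).\label{eq:tele}
\end{align}
Extend the nested sets $F_k$ to a chain $J_1\subset\dots\subset J_n$ with $|J_i|=i$. If $|F_{k+1}|<i\le|F_k|$, then $J_i\subseteq F_k$, and so $2\delta\rho_k=\lambda(F_k)\le\lambda(J_i)$. These ranges of $i$ are disjoint. Therefore
\begin{equation}\label{eq:chain}
\sum_{k=k^*}^{\bar k-1}\rho_k\big(|F_k|-|F_{k+1}|\big)\le\frac1{2\delta}\sum_{i=1}^n\lambda(J_i)\le\frac{\Lambda(A)}{2\delta}.
\end{equation}
With $k^*=0$ we obtain $\sum_k\Delta_k\le g(x^0)-\min_{\cB}g+\Lambda(A)/(2\delta)$. Each accepted majorization step contributes at least $\|A\|^2\epsilon_v^2/(2\delta)$ to this sum, which gives the stated count.
\end{IEEEproof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:round}}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
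The output is binary because $F(\bar x)=\emptyset$. Part (i) is trivial for $k^*=\bar k$, and otherwise follows from \eqref{eq:tele} and \eqref{eq:chain}. By (i) and \eqref{eq:env},
\[
f(A\bar x-b)\le g(x^0)+\frac{\Lambda(A)}{2\delta}+\frac{\delta L_f^2}2 ,
\]
which gives (ii).

For a convex function with $L$-Lipschitz gradient on a closed convex set, $l$ steps of FISTA leave an error of at most $2LD^2/(l+1)^2$, where $D$ is the initial distance to a minimizer~\cite[Thm.~4.4]{BT}. Here $L=\|A\|^2/\delta$ and $D^2\le n$. Thus $g(x^0)\le\min_{\cB}g+\epsilon\le\upsilon_{\cB}+\epsilon$, and (iii) follows from (ii).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:round}]
With $z=Ay-b$, inequality \eqref{eq:major} holds with $g$ replaced by $x\mapsto\|A(x-y)\|^2/(2\delta)$. The proofs of termination and of \eqref{eq:gap} use only \eqref{eq:major} and the continuity of $g$. Apply \eqref{eq:gap} with $k^*=0$.
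\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:compare}}
\begin{IEEEproof}
(a) We have $\lambda(F)\le\min_{j\in F}\|A_j\|^2$. Hence $\beta_i$ is at most the $i$th largest squared column norm, and it vanishes for $i>q$.

(b) Every $s\in\{-1,1\}^F$ satisfies $\|A_Fs\|^2\ge|F|\lambda(F)$. Hence $\beta_i\le\operatorname{herdisc}(A)^2/i$. Sum over $i\le q$.

(c) Relabel the columns so that $J_i=[i]$ is a maximizing chain. Let $t$ be the last index with $\lambda([t])>0$. For $i\le t$, let $\gamma_i$ be the distance from $A_i$ to the span of $A_1,\dots,A_{i-1}$. Then $\gamma_i=\|Au\|$ for some $u$ supported on $[i]$ with $u_i=1$, so $\lambda([i])\le\gamma_i^2$.

Deleting earlier columns can only increase these distances. For every nonempty $J\subseteq[t]$, it follows that
\[
\prod_{i\in J}\gamma_i^2\le\det(A_J\tp A_J)\le\det(C_J\tp C_J)\prod_{i=1}^{|J|}\sigma_i(B)^2\le\prod_{i=1}^{|J|}\sigma_i(B)^2 .
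\]
Here the singular values are in nonincreasing order, and the last step is Hadamard's inequality. Thus $(\gamma_i^2)_{i\le t}$ is weakly log-majorized by $(\sigma_i(B)^2)_{i\le t}$. Weak log-majorization implies weak majorization~\cite[Ch.~II]{Bhatia}, so $\Lambda(A)\le\sum_{i\le t}\gamma_i^2\le\|B\|_F^2$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:sharp}}
\begin{IEEEproof}
(i) Let $(J_i)$ be a maximizing chain for $A$, and let $j_i$ be the element added at step $i$. Define a diagonal matrix $D$ by $D_{j_ij_i}^2=\lambda_A(J_i)$. Given $F\ne\emptyset$, take the least $i$ with $F\subseteq J_i$. Then $j_i\in F$, and so
\[
\lambda_D(F)\le\lambda_A(J_i)\le\lambda_A(F).
\]
For the objective $\|Dx\|$ we have $\upsilon_{\cB}=0$ and $\upsilon^*=\|D\|_F=\sqrt{\Lambda(A)}$. Hence $\sqrt{\Lambda(A)}\le\Psi(D)\le\Psi(A)$.

(ii) We use Label Cover in the following form, a consequence of the PCP and parallel repetition theorems~\cite{ALMSS,Raz}. An instance is a left-regular bipartite graph with sides $\mathcal U,\mathcal W$ and a map $\pi_{uw}:[s]\to[s]$ on each edge. A labeling $\ell$ satisfies the edge $uw$ if $\pi_{uw}(\ell(u))=\ell(w)$. For every $\gamma>0$ there is an $s$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a fraction $\gamma$ of the edges. Encoding such games by continuous programs follows Bellare and Rogaway~\cite{BR}.

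Take $\gamma<\eta^2$. Fix pairwise orthogonal vectors $h_1,\dots,h_s\in\{-1,1\}^{2^s}$, and let $n=2^s|\mathcal U|$. Consider families of nonnegative vectors $\nu_v\in\R^s$, one for each vertex $v$, such that
\[
\sum_a\nu_v(a)\le1\ \text{ for all }v,\qquad
\nu_w(a')=\sum_{a:\,\pi_{uw}(a)=a'}\nu_u(a)\ \text{ for all edges }uw\text{ and all }a'.
\]
Let $\mathcal C\subset\R^n$ be the set of the corresponding points $y=\big(\sum_a\nu_u(a)h_a\big)_{u\in\mathcal U}$. It is a polytope containing $0$. Put $f=\operatorname{dist}(\cdot,\mathcal C)$, so that $L_f=1$ and $\Lambda(I)=n$.

If all edges can be satisfied, point masses give a binary point of $\mathcal C$, and $\upsilon^*=0$.

Now suppose that no labeling satisfies more than a fraction $\gamma$ of the edges. Given $y\in\mathcal C$, label the vertices independently, giving $v$ the label $a$ with probability at least $\nu_v(a)$. The edge $uw$ is satisfied with probability at least $\sum_a\nu_u(a)\nu_w(\pi_{uw}(a))\ge\|\nu_u\|^2$. By left-regularity,
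\[
\frac{\|y\|^2}{n}=\frac1{|\mathcal U|}\sum_{u\in\mathcal U}\|\nu_u\|^2\le\gamma .
\]
Hence $f(x)\ge(1-\sqrt\gamma)\sqrt n>(1-\eta)\sqrt n$ for every binary $x$.

The value $f(x)^2$ can be computed in polynomial time by convex quadratic programming. A point with the stated gap therefore distinguishes the two cases.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:fisher}}
\begin{IEEEproof}
Write $U=U_\rho$, $x=\cos\theta$ and $d=\nabla g(x)-2\rho x$. Put
\[
H:=A\tp A/\delta,\qquad S:=\operatorname{Diag}(\sin\theta),\qquad Q:=S(2\rho I-H)S .
\]
By \eqref{eq:norm}, we have $|d_j|\le3$, $H_{jj}\le1$, $\|2\rho I-H\|\le n$ and $Q\preceq2I$. Also $\partial_jU=-d_j\sin\theta_j$. The map $\theta\mapsto\cos\theta$ is a local diffeomorphism outside a null set. Hence, almost everywhere,
\begin{equation}\label{eq:hess}
\nabla^2U=S(\nabla^2g-2\rho I)S-\operatorname{Diag}(d\circ x)\preceq-Q-\operatorname{Diag}(d\circ x).
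\end{equation}
In particular $\operatorname{tr}\nabla^2U\le4n$, and $\nabla U$ is $(n+3)$-Lipschitz. Let $Q_+$ be the projection of $Q$ onto the positive semidefinite cone.

\emph{Step 1: a large penalty forces negative curvature.} With $\kappa=\kappa(\rho)$, we claim that
\begin{equation}\label{eq:point}
P(x)\le\kappa+\frac n{2\tau}\|Q_+\|_F\le\kappa+n\tau+\frac n{16\tau^3}\|Q_+\|_F^2 .
\end{equation}
The second inequality is the AM--GM inequality, and the first is clear if $\kappa=n$. Otherwise let $F$ index the $\kappa+1$ largest numbers $\sin^2\theta_j$, and let $s$ be the least of them. Then $P(x)\le\kappa+ns$, and we may assume $s>0$.

Since $\lambda(F)\le\beta_{\kappa+1}\le2\delta(\rho-\tau)$, some unit $u$ supported on $F$ satisfies $u\tp(2\rho I-H)u\ge2\tau$. Let $v$ be supported on $F$ with $Sv=u$. Then $v\tp Qv\ge2\tau$ and $\|v\|^2\le1/s$. Thus $\|Q_+\|_F\ge2\tau s$, which proves \eqref{eq:point}.

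\emph{Step 2: negative curvature forces large Fisher information.} For any Lipschitz vector field $\xi$ on $\mathbb T^n$, expanding $\E_\mu\|\nabla U+T\nabla\log\mu-\xi\|^2\ge0$ and integrating by parts gives
\begin{equation}\label{eq:dual}
\cI\ge\E_\mu\big[2\langle\xi,\nabla U\rangle-\|\xi\|^2-2T\operatorname{div}\xi\big].
\end{equation}
The choice $\xi=\nabla U$ gives the known estimate $\E_\mu\|\nabla U\|^2\le\cI+8nT$ (see~\cite{BCESZ}). Therefore
\begin{equation}\label{eq:grad}
\E_\mu\|\nabla U\|\le\sqrt T\,(\cI/T+8n)^{1/2}\le\sqrt T\,(\cI/T+8n).
\end{equation}

Now take $\xi=M\nabla U$ with $M:=Q_+/2$. As $0\preceq M\preceq I$, we have $2\langle\xi,\nabla U\rangle-\|\xi\|^2\ge0$. The projection onto the cone is nonexpansive and $\|\partial_iQ\|_F\le2n$. So $M$ is Lipschitz, with $\|\partial_iM\|_F\le n$ almost everywhere. From $Q_+^2\preceq Q^2$ we also get
\[
0\le M_{jj}\le\tfrac12\|Qe_j\|\le\tfrac n2|\sin\theta_j|,
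\qquad\text{hence}\qquad M_{jj}|d_j|\le\tfrac n2|\partial_jU| .
\]
Together with \eqref{eq:hess}, these bounds give, almost everywhere,
\[
\operatorname{div}\xi=\operatorname{tr}(M\nabla^2U)+\sum_{i=1}^n\langle(\partial_iM)e_i,\nabla U\rangle
\le-\tfrac12\|Q_+\|_F^2+\tfrac32n^2\|\nabla U\| .
\]
Insert this in \eqref{eq:dual} and use \eqref{eq:grad}. Since $\sqrt T=\tau^4/n^3$ and $\tau\le1/2$,
\[
\E_\mu\|Q_+\|_F^2\le\frac{\cI}T+3n^2\sqrt T\Big(\frac{\cI}T+8n\Big)\le\frac{2\cI}T+24\tau^4 .
\]
Taking expectations in \eqref{eq:point} proves the lemma.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:noise}}
\begin{IEEEproof}
All constants in $O(\cdot)$ are absolute. Let $\theta^l$ be the angles after $l$ iterations. The normalization step turns the $j$th column by
\[
\arctan\frac{Td_j\sin\theta_j^l}{1-Td_j\cos\theta_j^l}=:Tv_j^l .
\]
Since $|d_j|\le3$ and $T\le2^{-14}$, the vector $v^l$ is a Lipschitz function of $\theta^l$, and
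\begin{equation}\label{eq:drift}
\|v^l+\nabla U_{l/N}(\theta^l)\|_\infty=O(T).
\end{equation}

We use the interpolation method of~\cite{VW,BCESZ}. For a standard Brownian motion $W$, put
\[
\theta(t):=\theta^l+(t-lT)v^l+\sqrt{2T}\,(W_t-W_{lT}),\qquad lT\le t\le(l+1)T .
\]
Taking $\theta^{l+1}=\theta((l+1)T)$ reproduces the law of the algorithm. Let $\bar t:=NT$ and $\rho(t):=t/\bar t$. Let $\mu_t$ be the density of $\theta(t)$, and define
\[
\mathcal E(t):=\E\,U_{\rho(t)}(\theta(t))+T\int\mu_t\log\mu_t .
\]

For $lT<t\le(l+1)T$, the density $\mu_t$ is a mixture of heat kernels, so it is smooth and positive. Inside this interval it solves
\[
\partial_t\mu_t=T\Delta\mu_t-\operatorname{div}(\mu_t\bar v_t),\qquad \bar v_t(\theta):=\E[v^l\mid\theta(t)=\theta].
\]
The function $\mathcal E$ has no upward jump as $t\downarrow lT$. Indeed, for small $s$ the map $\theta\mapsto\theta+sv^l(\theta)$ is bi-Lipschitz with Jacobian tending uniformly to one, and convolution does not increase $\int\mu\log\mu$.

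Let $\cI_t$ be the quantity $\cI$ of Lemma~\ref{lem:fisher} for $\mu_t$ and $\rho(t)$. Integration by parts, followed by the inequalities of Young and Jensen, gives
\begin{align*}
\mathcal E'(t)&=\frac{\E P(\cos\theta(t))}{\bar t}-\cI_t
+\E_{\mu_t}\big\langle\nabla U_{\rho(t)}+T\nabla\log\mu_t,\ \bar v_t+\nabla U_{\rho(t)}\big\rangle\\
&\le\frac{\E P(\cos\theta(t))}{\bar t}-\frac{\cI_t}2+\frac12\,\E\big\|v^l+\nabla U_{\rho(t)}(\theta(t))\big\|^2 .
\end{align*}
To bound the last expectation, note that
\[
\E\|\theta(t)-\theta^l\|^2=O(nT^2),\qquad \|\nabla U_{\rho(t)}-\nabla U_{l/N}\|_\infty\le1/N\le T .
\]
Since $\nabla U_\rho$ is $(n+3)$-Lipschitz, \eqref{eq:drift} shows that this expectation is $O(n^3T^2)$.

Now apply Lemma~\ref{lem:fisher}. Because $\bar t\ge n/(\tau^3T)$, its last term is absorbed by $-\cI_t/2$. We obtain
\[
\mathcal E'(t)\le\frac{\kappa(\rho(t))+3n\tau}{\bar t}+O(n^3T^2).
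\]
The definition of $\kappa$ gives $\int_0^1\kappa(\rho)\,d\rho\le\overline\Lambda(A)/(2\delta)+n\tau$. Also $\bar t\,n^3T^2=O(n^4T/\tau^3)=O(\epsilon)$. Integrating over $[0,\bar t]$,
\[
\mathcal E(\bar t)\le\mathcal E(0)+\frac{\overline\Lambda(A)}{2\delta}+O(\epsilon).
\]

It remains to estimate the two ends. The initial law and the bound $|\partial_jg|\le1$ give
\[
\mathcal E(0)\le g(y)+nT+nT\log(2\pi/T)=g(y)+O(\epsilon).
\]
For every $x\in\cB$, the same bound gives
\[
g(\operatorname{sign}x)\le g(x)+\sum_j(1-|x_j|)\le g(x)+P(x)=\Phi_1(x).
\]
Since $\int\mu\log\mu\ge0$, it follows that $\E g(\hat x)\le\mathcal E(\bar t)$. This proves the first claim. The second follows from \eqref{eq:env} and $\min_{\cB}g\le\upsilon^*$.
\end{IEEEproof}

\end{document}
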